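\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Diophantine Limits of Relaxation Methods]{Diophantine Limits of Relaxation Methods
for Flux Switching Control with Prescribed Inflow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Mixed-Integer Optimal Control; Conservation Laws; Sum-Up Rounding;
Diophantine Approximation}

\begin{document}

\begin{abstract}
We determine the relaxation gap for a traffic flow conservation law whose speed limit is
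switched among $M$ values on an equidistant time grid of size $h$. The flux is uniformly
concave, traffic is in free flow, and the inflow is constant. The cost is the $L^1$-distance,
on a section away from the entrance, to the shock-free terminal state of a Lipschitz relaxed
control. The linear rate known for semilinear hyperbolic systems then fails in general, for
every rounding strategy. For two modes and a constant relaxed control with irrationality
exponent $\mu\geq2$, the exact order is $\mu/(2\mu-1)$. For a ramp control, the gap is at least
a multiple of $h^{M/(M+1)}$. This is attained for two modes and for badly approximable speed
limits, whereas no rounding with integrated control error $O(h)$ exceeds the order $2/3$.
As an application, we show that the constant in the linear estimate for the semilinear
Jin--Xin model cannot be uniform in the relaxation parameter.
\end{abstract}

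\maketitle

\section{Introduction}
Variable speed limit signs display one of a few values and are updated on a fixed clock.
Optimizing them is therefore a mixed-integer optimal control problem for a hyperbolic partial
differential equation. A common approach is to convexify the choice of the mode, to solve the
relaxed problem, and to round its solution on a time grid of size $h$. The loss in the cost
incurred by returning to integer controls is the \emph{relaxation gap}.

The analysis of this approach rests on two estimates. First, sum-up rounding makes the
integrated difference $\eps$ between the relaxed and the rounded control of size $O(h)$
\cite{SBD}. The best constant for this method is found in \cite{KLM}, and combinatorial
integral approximation minimizes $\eps$ directly \cite{SJK}. Second, the state error is
$O(\eps)$. This was shown for ordinary differential equations in \cite{SBD} and for
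sufficiently regular solutions of semilinear evolution equations in \cite{HS}; convergence
under weaker regularity is proved in \cite{MK}. Hante \cite[Theorem~7 and Proposition~8]{H}
obtained the $O(\eps)$ estimate in $L^1$ for semilinear hyperbolic systems with piecewise
smooth data, and hence a gap $O(h)$ for Lipschitz costs. Motivated by speed limit control, he
applied it to flux switching in a conservation law, which he replaced by its semilinear
Jin--Xin approximation \cite{JX} with relaxation parameter $\kappa=10^{-8}$. The constant in
his estimate depends on $\kappa$. This raises the question which rate survives as
$\kappa\to0$.

For conservation laws themselves, the estimates that we know of are upper bounds. For the
Cauchy problem with data of bounded variation, a bound $O(\sqrt\eps)$ follows from
\cite{LPS}. Han et al.\ \cite{Han} use the Lax--Hopf formula to show that, without spillback,
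on/off signals and their continuum model produce cumulative vehicle counts that differ by at
most a multiple of the cycle length. Rounding for traffic lights is studied in \cite{GPZ}.
These results do not say how close the \emph{best} control on a given grid comes to a relaxed
density profile.

We answer this question for a road in free flow with constant prescribed inflow, a uniformly
concave flux and an equidistant grid. The target is the shock-free terminal state of a
Lipschitz relaxed control, and the cost is the $L^1$-distance to it on a section away from the
entrance. Theorem~\ref{thm:main} determines the gap up to constant factors and an additive
term $h$. It is governed by how well the relaxed speed limit is approximated by arithmetic
means of few admissible values. This has the following consequences.
\begin{itemize}
\item For two modes and a constant irrational relaxed control with irrationality exponent
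$\mu$, the gap has the order $\mu/(2\mu-1)$ (Theorem~\ref{thm:const}). Thus the order is $2/3$
for almost every constant, and every order in $[1/2,2/3]$ occurs. Sum-up rounding attains
these orders.
\item For a ramp control and any $M$ modes, the gap is at least $c\,h^{M/(M+1)}$ on every fine
grid. This is sharp for $M=2$ and for badly approximable speed limits. Equally spaced speed
limits give exactly the order $2/3$ (Theorem~\ref{thm:ramp}).
\item For a ramp control, no rounding with $\eps=O(h)$ has an order above $2/3$. For $M\geq3$
badly approximable speed limits, sum-up rounding and the minimization of $\eps$ therefore miss
the optimal order, while an explicit block rounding attains it.
\end{itemize}
The estimate in \cite{H} for fixed $\kappa$ is not contradicted, but its constant is unbounded
in general as $\kappa\to0$ (Proposition~\ref{prop:JX}). Our results use the inflow condition
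and do not cover the periodic boundary conditions of the test problem in \cite{H}.

The integral of an integer control is a lattice path, and by the Lax--Hopf formula the
terminal state retains only certain extreme points of this path. The count behind our lower
bounds for ramps is the one in Jarn\'ik's theorem on lattice points on convex curves \cite{J}.
The upper bounds borrow the use of the flatness theorem from work on integer convex hulls
\cite{BL}. Diophantine methods have also been applied to sigma-delta modulation, whose first
order version is sum-up rounding for two modes, with linear reconstruction filters \cite{G}.

Section~\ref{sec:problem} states the problem and the representation formula.
Section~\ref{sec:estimates} proves the two-sided estimate, and Section~\ref{sec:orders}
derives the convergence orders. Section~\ref{sec:JX} transfers the lower bounds to the
semilinear model, and Section~\ref{sec:conclusion} concludes.

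\section{Problem Formulation and the Relaxed Solution}\label{sec:problem}
Let $M\geq2$, $0<v^1<\ldots<v^M$, $q,T>0$ and $I=[L_0,L]$ with $0<L_0<L$. For a measurable
speed limit $v\colon[0,T]\to[v^1,v^M]$, we consider the density $\eta$ governed by
\begin{equation}\label{eq:PDE}
\begin{aligned}
 &\eta_t+v(t)\,g(\eta)_x=0\quad\text{on}~(0,T)\times(0,\infty),\\
 &v(t)\,g(\eta(t,0))=q,\qquad \eta(0,x)=\eta_0(x).
\end{aligned}
\end{equation}
This is the speed limit model of \cite{DPR} with constant inflow, except that our flux is
uniformly concave rather than piecewise linear.

\begin{hypothesis}\label{hyp:data}
The function $g$ is $C^2$ with $g'>0$ and $g''<0$ on an interval $K=[\eta_-,\eta_+]$, where
$v^Mg(\eta_-)=v^1g(\eta_+)=q$. The measurable initial datum $\eta_0$ takes values in $K$, and
$v^1g'(\eta_+)T>L$.
\end{hypothesis}

An example is $g(\eta)=\eta(1-\eta)$ with $q<v^1/4$. In the time variable $\int_0^tv$, problem
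\eqref{eq:PDE} is a standard initial boundary value problem with data in $K$ and positive
characteristic speeds. We denote its entropy solution by $\eta_v$.

For $h=T/N$, $N\in\NN$, let $\Vcal_h$ be the set of controls that are constant on each cell
$(kh,(k+1)h)$ with values in $\{v^1,\ldots,v^M\}$. A relaxed control is a function
$\beta\colon[0,T]\to[0,1]^M$ with $\sum_j\beta_j=1$. It acts through the convexified flux,
that is, through $\bar v=\sum_j\beta_jv^j$. We fix $\beta$, put
$\bar\eta=\eta_{\bar v}(T,\cdot)$ and define
\[
 J(v)=\int_I|\eta_v(T,x)-\bar\eta(x)|\,dx,\qquad G(h)=\min_{v\in\Vcal_h}J(v).
\]
The cost is Lipschitz continuous in the state, and $\beta$ is optimal for the relaxed problem
with value zero. Hence $G(h)$ is the relaxation gap left by the best possible rounding. For
$v\in\Vcal_h$, let $\alpha_j$ be the indicator function of $\{v=v^j\}$ and set
\[
 \eps(v)=\max_{j}\sup_{t\in[0,T]}\Big|\int_0^t\alpha_j(s)-\beta_j(s)\,ds\Big|.
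\]

It is convenient to count time backward from $T$. For a control $v$, let
$R(\theta)=\int_{T-\theta}^Tv$ and let $\Theta$ be the inverse function of $R$. We write
$\bar R,\bar\Theta$ for these functions if $v=\bar v$, and set
\[
 U(r)=\bar v(T-\bar\Theta(r)),\qquad X(r)=r\,g'\big(g^{-1}(q/U(r))\big).
\]
Thus $X(r)$ is the position at time $T$ of the characteristic of the relaxed problem that
enters at time $T-\bar\Theta(r)$. We assume that these characteristics do not cross.

\begin{hypothesis}\label{hyp:beta}
The control $\beta$ is Lipschitz continuous, and $X'\geq\gamma$ a.\,e.\ on $[0,v^1T]$ for some
$\gamma>0$.
\end{hypothesis}

The second condition holds with $\gamma=g'(\eta_+)$ whenever $\bar v$ is constant or
nonincreasing. Since $X(0)=0$ and $X(v^1T)>L$, we can define on $[0,L]$
\[
 \bar r=X^{-1},\qquad u(x)=U(\bar r(x)).
\]
The map $\bar r$ is bi-Lipschitz, and $u(x)$ is the relaxed speed limit that generates the
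density at $(T,x)$.

Both hypotheses are in force throughout. Unless stated otherwise, $c,C>0$ denote changing
constants that depend only on $g,q,T,I$, the $v^j$, $\gamma$ and the Lipschitz constant of
$\beta$. We write $A\asymp B$ for $cB\leq A\leq CB$.

To represent the solution, set $p_\pm=1/g'(\eta_\pm)$. Define $H$ by $g'(H(p))=1/p$ on
$[p_-,p_+]$, extend it continuously by constants, and let $\Gamma=g\circ H$. Both $H$ and
$\Gamma$ are nondecreasing and Lipschitz, and they are bi-Lipschitz on $[p_-,p_+]$. Let
\[
 \ell(r,x)=\max_{\eta\in K}\big(rg(\eta)-x\eta\big),\qquad F_v(r,x)=\ell(r,x)-q\Theta(r),
\]
so that $\partial_r\ell=\Gamma(r/x)$ and $\partial_x\ell=-H(r/x)$. The Lax--Hopf formula for
the cumulative vehicle count (see \cite{CB} or \cite[Section~3]{Han}), applied in the time
variable $\int_0^tv$, reads
\begin{equation}\label{eq:LaxHopf}
 \int_0^x\eta_v(T,y)\,dy=-\min_{0\leq r\leq R(T)}F_v(r,x),\qquad 0<x\leq L.
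\end{equation}
The initial datum does not appear because $R(T)\geq v^1T>p_+L$, so that all backward
characteristics end on the boundary. Now $\partial_rF_v=\Gamma(r/x)-q\Theta'(r)$, and
$q\Theta'$ takes values in $[\Gamma(p_-),\Gamma(p_+)]$. Hence the minimum is attained in
$[p_-x,p_+x]$. Let $r_v(x)$ be the smallest minimizer in this interval. Differentiating
\eqref{eq:LaxHopf} gives
\begin{equation}\label{eq:state}
 \eta_v(T,x)=H(r_v(x)/x)\quad\text{for a.\,e.}~x\in(0,L].
\end{equation}
We abbreviate $\bar F=F_{\bar v}$ and $e_v(x)=|r_v(x)-\bar r(x)|$.

\begin{lemma}\label{lem:basic}
We have $r_{\bar v}=\bar r$ and $J(v)\asymp\int_Ie_v$. For $x\in I$ and $r\in[p_-x,p_+x]$ with
$r\neq\bar r(x)$,
\begin{equation}\label{eq:growth}
 \frac{\partial_r\bar F(r,x)}{r-\bar r(x)}
 =\frac{\Gamma(r/x)-q/U(r)}{r-\bar r(x)}\asymp1.
\end{equation}
Moreover, for $v\in\Vcal_h$,
\begin{equation}\label{eq:weak}
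 \sup_{0<x\leq L}\Big|\int_0^x\eta_v(T,y)-\bar\eta(y)\,dy\Big|\leq C\eps(v),\qquad
 \sup_Ie_v\leq C\sqrt{\eps(v)}.
\end{equation}
\end{lemma}
\begin{proof}
By definition, $q/U(r)=\Gamma(r/X(r))$ and $r/X(r)\in[p_-,p_+]$. So for $r\in[p_-x,p_+x]$, the
derivative $\partial_r\bar F=\Gamma(r/x)-\Gamma(r/X(r))$ has the sign of $X(r)-x$, and it is
comparable to $X(r)-x$ if $x\in I$. This gives $r_{\bar v}=\bar r$ and \eqref{eq:growth}. The
statement on $J$ follows from \eqref{eq:state}. Finally, $|R-\bar R|\leq C\eps(v)$ implies
$|F_v-\bar F|\leq C\eps(v)$ for $r\leq v^1T$. Then \eqref{eq:LaxHopf} yields the first bound in
\eqref{eq:weak}. By \eqref{eq:growth}, $\bar F(\cdot,x)$ grows quadratically away from
$\bar r(x)$, which yields the second.
\end{proof}

\section{Two-sided Estimates on the Relaxation Gap}\label{sec:estimates}
Let $\Mcal_n$ be the set of arithmetic means of $n$ values from $\{v^1,\ldots,v^M\}$, with
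repetitions allowed. For $u\in[v^1,v^M]$, we define
\[
 \Phi(u,h)=\min_{n\geq1}\ \min_{w\in\Mcal_n}\big(nh+|u-w|\big).
\]
The two terms are the period of a switching pattern and the error in its mean. The function
$\Phi(\cdot,h)$ is $1$-Lipschitz. Using only $v^1$, $v^M$ and $n=\lceil h^{-1/2}\rceil$, we see
that
\begin{equation}\label{eq:Phi}
 h\leq\Phi(u,h)\leq C\sqrt h.
\end{equation}

For the lower bound, we keep track of the means that a given $v\in\Vcal_h$ actually uses. A
\emph{segment} is an interval $S$ between two distinct grid points, and $\langle v\rangle_S$
is the mean of $v$ over $S$. We set
\[
 \Phi_v(u)=\min_S\big(|S|+|u-\langle v\rangle_S|\big)\geq\Phi(u,h).
\]

\begin{lemma}\label{lem:lower}
For $h\leq1$ and every $v\in\Vcal_h$,
\[
 \int_I\min\{\Phi_v(u(x)),\sqrt h\}\,dx\leq C\,(J(v)+h).
\]
\end{lemma}
\begin{proof}
Let $2c_0>0$ be a lower bound for the slope of $\bar r$. We first show that there is a
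constant $C_0$ such that, for $\delta>0$ and $x,x+\delta\in I$,
\begin{equation}\label{eq:twopoint}
 e_v(x)+e_v(x+\delta)\leq c_0\delta\quad\Longrightarrow\quad\Phi_v(u(x))\leq C_0\delta+h.
\end{equation}
Put $r_1=r_v(x)$ and $r_2=r_v(x+\delta)$. The assumption gives $r_1<r_2$ and
$|r-\bar r(x)|\leq C\delta$ on $[r_1,r_2]$. Since $\Gamma(\bar r(x)/x)=q/u(x)$, it follows that
\begin{equation}\label{eq:near}
 |\Gamma(r/y)-q/u(x)|\leq C\delta,\qquad r\in[r_1,r_2],\quad y\in\{x,x+\delta\}.
\end{equation}
Suppose that one of the times $T-\Theta(r_i)$ lies inside a cell, on which $v=v^j$, say. Then
$\partial_rF_v$ exists and vanishes at the corresponding minimizer. So $\Gamma(r_i/y)=q/v^j$
for the corresponding $y$, and \eqref{eq:near} gives $|v^j-u(x)|\leq C\delta$. Taking this cell
for $S$ proves \eqref{eq:twopoint} in this case.

Otherwise the two times bound a segment $S$, and $r_2-r_1=|S|\langle v\rangle_S$. The
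inequalities $F_v(r_2,x+\delta)\leq F_v(r_1,x+\delta)$ and $F_v(r_1,x)\leq F_v(r_2,x)$ read
\[
 \int_{r_1}^{r_2}\Gamma\Big(\frac r{x+\delta}\Big)\,dr\leq q|S|
 \leq\int_{r_1}^{r_2}\Gamma\Big(\frac rx\Big)\,dr.
\]
Dividing by $r_2-r_1$ and using \eqref{eq:near}, we get
$|\langle v\rangle_S-u(x)|\leq C\delta$. Since also $|S|\leq C\delta$, we have proved
\eqref{eq:twopoint}.

We may enlarge $C_0$ so that it exceeds both $1$ and the Lipschitz constant of $u$. Then
\[
 \delta(x)=\frac{\min\{\Phi_v(u(x)),\sqrt h\}-h}{2C_0}
\]
is $\frac12$-Lipschitz with values in $[0,\sqrt h]$. If $\delta(x)>0$, the conclusion of
\eqref{eq:twopoint} fails for $\delta=\delta(x)$. Hence
\[
 c_0\delta(x)\leq e_v(x)+e_v(x+\delta(x)),\qquad L_0\leq x\leq L-\sqrt h.
\]
The map $x\mapsto x+\delta(x)$ has slope at least $\frac12$, so the integral of the right hand
side is at most $3\int_Ie_v$. The rest of $I$ contributes at most $h$ to $\int_I\delta$. The
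claim now follows from Lemma~\ref{lem:basic}.
\end{proof}

For the upper bound, we concatenate optimal patterns. Within each of them we let the speed
limit increase, so that the waves generated inside a block are shocks.

\begin{lemma}\label{lem:upper}
For all sufficiently small $h$, there is $v\in\Vcal_h$ such that
\[
 J(v)\leq C\int_I\Phi(u(x),h)\,dx.
\]
\end{lemma}
\begin{proof}
We construct $v$ block by block, backward from $T$, starting with $\rho_0=0$. Given
$\rho_k\leq p_+L$, let $\varphi_k=\Phi(U(\rho_k),h)$ be attained by $n$ and $w_k\in\Mcal_n$.
Take $\lfloor\varphi_k/(nh)\rfloor\geq1$ copies of $n$ values with mean $w_k$. Assign them to
the next cells, sorted so that $v$ is nondecreasing in time on this block. The duration of the
block lies in $[\varphi_k/2,\varphi_k]$. In the variable $r$, it occupies an interval
$B_k=[\rho_k,\rho_{k+1}]$, and
\begin{equation}\label{eq:blocks}
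 |B_k|\asymp\varphi_k,\qquad |w_k-U(\rho_k)|\leq\varphi_k.
\end{equation}
On $B_k$, the function $\Theta'$ is nondecreasing and has mean $1/w_k$. By \eqref{eq:Phi} and
$p_+L<v^1T$, all blocks lie in $[0,v^1T]$ for small $h$, so they fit into the time horizon. The
remaining cells are filled arbitrarily.

Let $x\in I$ and $r=r_v(x)$. Choose $j,k$ with $\rho_j<r\leq\rho_{j+1}$ and
$\rho_k\leq r<\rho_{k+1}$. The mean of $\Theta'$ is at most $1/w_j$ on $[\rho_j,r]$ and at least
$1/w_k$ on $[r,\rho_{k+1}]$. Since $r$ is a minimizer,
\begin{align*}
 0&\geq F_v(r,x)-F_v(\rho_j,x)\geq(r-\rho_j)\big(\Gamma(\rho_j/x)-q/w_j\big),\\
 0&\leq F_v(\rho_{k+1},x)-F_v(r,x)\leq(\rho_{k+1}-r)\big(\Gamma(\rho_{k+1}/x)-q/w_k\big).
\end{align*}
Let $i\in\{j,k\}$ be an index with the larger $\varphi_i$. With \eqref{eq:blocks}, we obtain
$|\Gamma(r/x)-q/U(r)|\leq C\varphi_i$. Then \eqref{eq:growth} and $r\in B_i$ give
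\[
 e_v(x)\leq C\varphi_i,\qquad|\bar r(x)-\rho_i|\leq C\varphi_i.
\]
For a given $i$, the second inequality confines $x$ to a set of measure at most $C\varphi_i$.
Therefore $\int_Ie_v\leq C\sum_i\varphi_i^2$, where the sum runs over blocks contained in the
$C\sqrt h$-neighborhood of $\bar r(I)$.

The function $\Phi(U(\cdot),h)$ is Lipschitz and equals $\varphi_i$ at $\rho_i$. So
\eqref{eq:blocks} implies $\varphi_i^2\leq C\int_{B_i}\Phi(U(r),h)\,dr$. By \eqref{eq:Phi}, the
part of the neighborhood outside $\bar r(I)$ contributes at most $Ch$ to the sum of these
integrals. Substituting $r=\bar r(x)$ in the rest, and using $\Phi\geq h$, completes the proof.
\end{proof}

Together, the two lemmas characterize the gap.

\begin{theorem}\label{thm:main}
Assume Hypotheses~\ref{hyp:data} and~\ref{hyp:beta}. Then, for all $h=T/N$,
\[
 G(h)+h\asymp\int_I\Phi(u(x),h)\,dx.
\]
In particular, $G(h)+h\asymp\Phi(\bar v,h)$ uniformly over all constant relaxed controls.
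\end{theorem}
\begin{proof}
For small $h$, combine Lemmas~\ref{lem:lower} and~\ref{lem:upper} with \eqref{eq:Phi}, which
gives $\Phi(u,h)\leq C\min\{\Phi_v(u),\sqrt h\}$. For $h$ bounded away from zero, both sides
are comparable to $1$.
\end{proof}

\begin{remark}\label{rem:worst}
For any set of modes and small $h$, the supremum of $G(h)$ over constant relaxed controls is
comparable to $\sqrt h$. Indeed, let $\bar v=v^1+\sqrt h$. If $w\in\Mcal_n$ and
$|w-\bar v|<\sqrt h$, then $w\neq v^1$, so $(v^2-v^1)/n\leq w-v^1<2\sqrt h$. Hence
$\Phi(\bar v,h)\geq c\sqrt h$. Since sum-up rounding achieves $\eps(v)\leq Ch$ \cite{SBD}, the
square root in \eqref{eq:weak} cannot be improved.
\end{remark}

\section{Convergence Orders}\label{sec:orders}
We now fix $\beta$ and let $h\to0$. In this section, constants may depend further on $\beta$
and on the exponents involved. The \emph{order} of $G$ is the supremum of all $\sigma$ with
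$G(h)=O(h^\sigma)$. We use Dirichlet's theorem in the following form \cite[Ch.~I]{Cas}: for
$b\in(0,1)$ and $Q\geq1$, there is a reduced fraction $m/n\in[0,1]$ with $n\leq Q$ and
$|b-m/n|\leq1/(nQ)$.

For $M=2$, we write $\beta=(1-b,b)$. Sum-up rounding is then the control $v_h\in\Vcal_h$ that
uses $v^2$ on exactly $\lfloor h^{-1}\int_0^{kh}b+\frac12\rfloor$ of the first $k$ cells, for
each $k$. It satisfies $\eps(v_h)\leq Ch$. Among the last $i$ cells, it uses $v^2$ on
\begin{equation}\label{eq:SUR}
 A_i=\lceil b_i+\vartheta\rceil,\qquad b_i=h^{-1}\int_{T-ih}^Tb,
\end{equation}
cells, where $\vartheta\in(-1,0]$ does not depend on $i$.

The irrationality exponent $\mu\in[2,\infty]$ of an irrational number $b$ is the supremum of
all $\nu$ such that $|b-m/n|\leq n^{-\nu}$ for infinitely many fractions. It equals $2$ for
almost every $b$, and it takes every value in $[2,\infty]$. The number $b$ is badly
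approximable if $|b-m/n|\geq cn^{-2}$ for all fractions.

\begin{theorem}\label{thm:const}
Assume Hypothesis~\ref{hyp:data}, let $M=2$, and let $b\in(0,1)$ be constant.
\begin{enumerate}
\item[(a)] If $b$ is irrational, then $G$ has the order $\mu/(2\mu-1)$, read as $1/2$ for
$\mu=\infty$, and $\limsup_{h\to0}h^{-2/3}G(h)>0$.
\item[(b)] If $b$ is badly approximable, then $G(h)\asymp h^{2/3}$ for all small $h$. If $b$ is
rational, then $G(h)=O(h)$.
\item[(c)] For small $h$, sum-up rounding satisfies $J(v_h)\leq C(G(h)+h)$ and
\[
 \|\eta_{v_h}(T,\cdot)-\bar\eta\|_{L^1(0,L)}\leq C\,(G(h)+h)\,|\log h|.
\]
In particular, the orders in \textup{(a)} are unchanged if $I$ is replaced by $(0,L)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\Phi=\Phi(\bar v,h)$. By Theorem~\ref{thm:main},
\[
 G(h)+h\asymp\Phi\asymp\min_{n\geq1,\ 0\leq m\leq n}\big(nh+|b-m/n|\big).
\]
This settles the rational case.

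Suppose that $|b-m/n|\geq cn^{-\nu}$ for all fractions. This holds for every $\nu>\mu$, and for
$\nu=2$ if $b$ is badly approximable. The fraction in Dirichlet's theorem then has
$n^{\nu-1}\geq cQ$, so that $\Phi\leq C(Qh+Q^{-\nu/(\nu-1)})$. The choice
$Q=h^{-(\nu-1)/(2\nu-1)}$ gives $\Phi\leq Ch^{\nu/(2\nu-1)}$. For $\mu=\infty$, we use
\eqref{eq:Phi} instead.

Conversely, let $\nu=2$ or $2<\nu<\mu$. There are infinitely many fractions with
$0<\delta:=|b-m/n|\leq n^{-\nu}$. For each of them with large $n$, choose
$h=T/N\in[n\delta^2/2,n\delta^2]$. A fraction with $|b-m'/n'|<\delta$ differs from $m/n$. So
$1/(nn')<2\delta$, and thus $n'h>\delta/4$. Consequently $\Phi\geq c\delta$. Since
$h\leq\delta^{2-1/\nu}$, we obtain $G(h)\geq ch^{\nu/(2\nu-1)}$ along this sequence of grids.
This proves (a). For badly approximable $b$, the inequality $nh+cn^{-2}\geq c'h^{2/3}$
completes the proof of (b).

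For (c), let $\Phi$ be attained by $n$ and $w=v^1+(v^2-v^1)m/n$, and let $R$ belong to $v_h$.
By \eqref{eq:SUR}, we have $A_{i+n}\leq A_i+m$ if $m\geq nb$, and $A_{i-n}\leq A_i-m$ if
$m\leq nb$. By linear interpolation, one of the two inequalities
\begin{equation}\label{eq:shift}
 R(\theta\pm nh)\leq R(\theta)\pm nhw
\end{equation}
holds for all $\theta$ for which both sides are defined.

Let $0<x\leq L$ and $r=r_{v_h}(x)=R(\theta)$. For small $h$, we have $\theta+nh\leq T$. Suppose
that $\theta\geq nh$ as well. We compare the minimizer $r$ with $R(\theta\pm nh)$. As $\ell$ is
increasing and convex in $r$, \eqref{eq:shift} yields
\[
 0\leq\ell(r\pm nhw,x)-\ell(r,x)\mp qnh
 \leq\pm nh\Big(w\,\Gamma\Big(\frac{r\pm nhw}x\Big)-q\Big).
\]
Hence $\pm(\Gamma(r/x)-q/\bar v)\geq-C\Phi/x$. By \eqref{eq:state}, the error
$\psi=\eta_{v_h}(T,\cdot)-\bar\eta$ satisfies
\begin{equation}\label{eq:onesided}
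 \pm\psi(x)\geq-C\min\{1,\Phi/x\}\quad\text{a.\,e.\ on}~(0,L),
\end{equation}
with a sign that does not depend on $x$. If $\theta<nh$, then $x\leq C\Phi$, and
\eqref{eq:onesided} is trivial. By \eqref{eq:weak}, the integral of $\psi$ over any subinterval
of $(0,L)$ is $O(h)$. So the $L^1$-norm of $\psi$ on such an interval is at most $Ch$ plus twice
the integral of $C\min\{1,\Phi/x\}$. Taking the intervals $I$ and $(0,L)$ proves (c).
\end{proof}

For controls that vary in time, no arithmetic condition on $\beta$ is needed. We call $\beta$ a
\emph{ramp} if it satisfies Hypothesis~\ref{hyp:beta}, if $\bar v$ takes values in the open
interval $(v^1,v^M)$, and if $|\bar v(t)-\bar v(s)|\geq c|t-s|$. For instance, any Lipschitz
$\beta$ with $\bar v$ affine, strictly decreasing and in $(v^1,v^M)$ is a ramp. For a ramp, $u$
is bi-Lipschitz on $I$.

Put $\omega_j=(v^j-v^1)/(v^M-v^1)$, and let $\|\cdot\|_\ZZ$ be the distance to the nearest
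integer. For $M\geq3$, we call the speed limits \emph{badly approximable} if
\begin{equation}\label{eq:bad}
 \max_{2\leq j\leq M-1}\|l\omega_j\|_\ZZ\geq c\,l^{-1/(M-2)},\qquad l=1,2,\ldots
\end{equation}
This holds if $1,\omega_2,\ldots,\omega_{M-1}$ form a basis of a real number field over
$\mathbb Q$ \cite[Ch.~V]{Cas}. An example is $v^j=2^{(j-1)/(M-1)}v^1$.

We will need Khinchin's flatness theorem \cite{KL}: if a convex body in $\RR^M$ contains no
integer point, then there is $k\in\ZZ^M\setminus\{0\}$ such that the oscillation of
$z\mapsto k\cdot z$ on the body is bounded by a constant depending only on $M$.

\begin{theorem}\label{thm:ramp}
Assume Hypothesis~\ref{hyp:data} and let $\beta$ be a ramp. Then the following holds for all
sufficiently small $h=T/N$.
\begin{enumerate}
\item[(a)] $G(h)\geq c\,h^{M/(M+1)}$.
\item[(b)] If $M=2$ or if the speed limits are badly approximable, then
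$G(h)\asymp h^{M/(M+1)}$.
\item[(c)] If all $\omega_j$ are rational, then $G(h)\asymp h^{2/3}$.
\item[(d)] If $\eps\geq h$ and $v\in\Vcal_h$ satisfies $\eps(v)\leq\eps$, then
\[
 J(v)\geq c\,h^{2/3}(h/\eps)^{(M-2)/3}.
\]
\item[(e)] If $M=2$, then sum-up rounding satisfies $J(v_h)\asymp h^{2/3}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Lower bounds.} For $v\in\Vcal_h$ and $0<\lambda\leq\sqrt h$, let $Z$ be the number of
distinct means $\langle v\rangle_S$ over segments with $|S|\leq\lambda$. If
$\Phi_v(u(x))\leq\lambda$, then $u(x)$ is within $\lambda$ of one of these means. Since $u$ is
bi-Lipschitz, this happens on a set of measure at most $C\lambda Z$. By Lemma~\ref{lem:lower},
there is thus $c_1>0$ such that
\begin{equation}\label{eq:count}
 \lambda Z\leq c_1\quad\Longrightarrow\quad J(v)+h\geq c\lambda.
\end{equation}
A mean is determined by the numbers $m_1,\ldots,m_M$ of cells of $S$ on which the modes are
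used. So $Z\leq C(\lambda/h)^M$, and \eqref{eq:count} applies if $\lambda$ is a small multiple
of $h^{M/(M+1)}$. This proves (a). In particular, $J(v)\geq h$ for small $h$, so the term $h$ in
\eqref{eq:count} can be dropped. If all $\omega_j$ are rational, then $\Mcal_n$ has at most $Cn$
elements. Then $Z\leq C(\lambda/h)^2$, which gives the lower bound in (c).

In the situation of (d), let $S=[t,t+nh]$ with $nh\leq\lambda$. Then $n^2h\leq1$, and
\[
 |m_j-n\beta_j(t)|\leq2\eps/h+Cn^2h\leq C\eps/h.
\]
We count the possible vectors $(m_1,\ldots,m_{M-1})$ for a given $n$. If $n\leq\eps/h$, there
are at most $(n+1)^{M-1}$. If $n>\eps/h$, note that the curve $t\mapsto n\beta(t)$ has length at
most $Cn$. So the vectors lie in at most $Cnh/\eps$ cubes of side $C\eps/h$ in $\RR^{M-1}$. In
both cases, their number is at most $Cn(\eps/h)^{M-2}$. Summing over $n$ gives
$Z\leq C(\lambda/h)^2(\eps/h)^{M-2}$. Now (d) follows from \eqref{eq:count}.

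\emph{Upper bounds in \textup{(b)} and \textup{(c)}.} Put $y=y(x)=(u(x)-v^1)/(v^M-v^1)$. Then
$y\in[y_0,1-y_0]$ for some $y_0>0$. Let $\zeta=(\omega_j-y)_{j=1}^M$, so that
$|\zeta|\asymp1$. We choose a probability vector $\pi$ with $\pi\cdot\zeta=0$ and all entries at
least $\pi_0=y_0/M$, by giving the weight $\pi_0$ to each mode and splitting the rest between
the first and the last. For $h^{M/(M+1)}\leq\lambda\leq\sqrt h$, set
\[
 Q=\lambda/h,\qquad W=\lambda^2/h,\qquad
 D=\{z\in\RR^M:|z|\leq\pi_0Q/2,\ |z\cdot\zeta|\leq W\}.
\]
Here $W\leq1$, and $Q$ is large for small $h$.

Suppose that $Q\pi+D$ contains an integer point $m$. Its entries are positive, and their sum
$n$ lies in $[Q/2,3Q/2]$. Moreover,
\[
 \Big|\frac1n\sum_jm_j\omega_j-y\Big|\leq\frac{2W}Q=2\lambda.
\]
Hence $\Phi(u(x),h)\leq C_1\lambda$ for a constant $C_1$.

Otherwise, the flatness theorem yields $k\in\ZZ^M\setminus\{0\}$ with $|k\cdot z|\leq C$ on $D$.
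Write $k=s\zeta+k'$ with $k'\perp\zeta$. Testing with $z\perp\zeta$ and with
$z=W\zeta/|\zeta|^2$ gives $|k'|\leq C/Q$ and $|s|\leq C/W$. For the integer $l=k_M-k_1$, we get
$l=s+O(1/Q)$ and therefore
\[
 k_j-k_1=l\omega_j+O(1/Q),\qquad k_1=-ly+O(1/Q).
\]
Since $k\neq0$ and $Q$ is large, $l\neq0$. After a change of sign, we thus have
\[
 1\leq l\leq C/W,\qquad\max_j\|l\omega_j\|_\ZZ\leq C/Q,\qquad\|ly\|_\ZZ\leq C/Q.
\]
By \eqref{eq:bad}, the positive integers satisfying the second condition are at distance at
least $cQ^{M-2}$ from zero and from each other. For $M=2$, this is trivially true. So at most
$C/(WQ^{M-2})$ integers satisfy the first two conditions. For each of them, the third condition
confines $y$ to a set of measure at most $C/Q$. It follows that
\[
 \big|\{x\in I:\Phi(u(x),h)>C_1\lambda\}\big|\leq\frac C{WQ^{M-1}}=\frac{Ch^M}{\lambda^{M+1}}.
\]
If $C_1$ is large enough, the set is empty for $\lambda>\sqrt h$ by \eqref{eq:Phi}. Integrating
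in $\lambda$ gives $\int_I\Phi(u(x),h)\,dx\leq Ch^{M/(M+1)}$, and Theorem~\ref{thm:main} yields
(b). Discarding all modes but $v^1$ and $v^M$ can only increase $\Phi$. So the estimate for two
modes gives the upper bound in (c).

\emph{Upper bound in \textup{(e)}.} Let $v=v_h$, $E=R-\bar R$ and
$z_i=A_i-b_i-\vartheta\in[0,1)$. Then $E(ih)=h(v^2-v^1)(\vartheta+z_i)$. Since $b$ is Lipschitz,
$E$ differs from its piecewise linear interpolant by $O(h^2)$. Hence
\[
 |E|\leq Ch,\qquad E\geq h(v^2-v^1)\vartheta-Ch^2.
\]
Fix $x\in I$ and let $\bar\theta=\bar\Theta(\bar r(x))$. As $\bar\Theta'=1/U$ is Lipschitz, we
have for $r=R(\theta)\leq v^1T$
\[
 F_v(r,x)-\bar F(r,x)=q\big(\bar\Theta(r)-\bar\Theta(r-E(\theta))\big)
 =\frac{qE(\theta)}{u(x)}+O\big(h^2+h|r-\bar r(x)|\big).
\]
The difference $\bar F(r,x)-\bar F(\bar r(x),x)$ is at most $C(r-\bar r(x))^2$, because
$\partial_r\bar F$ is Lipschitz in $r$. At $r=r_v(x)$ it is at least $ce_v(x)^2$, by
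\eqref{eq:growth}. For an integer $1\leq n\leq h^{-1/3}$ and any $i$ with
$|ih-\bar\theta|\leq nh$, the inequality $F_v(r_v(x),x)\leq F_v(R(ih),x)$ therefore gives
\[
 ce_v(x)^2-Che_v(x)\leq C(nh)^2+Chz_i,\quad\text{so}\quad
 e_v(x)\leq C\big(nh+\sqrt{hz_i}\big).
\]
Let $m/n$ be given by Dirichlet's theorem for $y(x)=b(T-\bar\theta)$ and $Q=h^{-1/3}$. Put
$i_0=\lceil\bar\theta/h\rceil$. For $i_0\leq i<i_0+n$,
\[
 b_i-b_{i_0}-(i-i_0)\,m/n=O(1/Q+n^2h)=O(1/n).
\]
As $m/n$ is reduced, the numbers $(i-i_0)m/n$ run through all multiples of $1/n$ modulo $1$.
Since $z_i\equiv-b_i-\vartheta$ modulo $1$, one of these indices has $z_i\leq C/n$. Using
$n^3h\leq1$, we conclude that $e_v(x)\leq C\sqrt{h/n}$. A given denominator $n$ occurs only on a
set of $x$ of measure at most $C/Q$. Consequently,
\[
 J(v_h)\leq\frac CQ\sum_{n\leq Q}\sqrt{h/n}\leq C\sqrt{h/Q}=Ch^{2/3}.\qedhere
\]
\end{proof}

\begin{remark}
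Let $\beta$ be a ramp and let $M\geq3$ speed limits be badly approximable. By (b) and (d),
every family of controls with $J(v)\leq CG(h)$ has $\eps(v)\geq ch^{M/(M+1)}$. So the optimal
order, which the block rounding of Lemma~\ref{lem:upper} attains, is incompatible with the
bound $\eps(v)=O(h)$.
\end{remark}

\begin{remark}
The loss of order is caused by the prescribed grid and not by the number of switches. For $M=2$
and constant $b$, a control with period $h$ and duty cycle exactly $b$ satisfies both
inequalities in \eqref{eq:shift} with $n=1$ and $w=\bar v$. The argument given there yields
$J=O(h)$. Note also that our lower bounds concern the state error and Lipschitz costs. By
\eqref{eq:weak}, the squared $L^2(I)$-distance to $\bar\eta$ is $O(\eps(v))$.
\end{remark}

\section{Application to the semilinear relaxation model}\label{sec:JX}
We return to the class of systems treated in \cite{H}. Suppose that $g$ extends to a smooth and
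globally Lipschitz function on $\RR$ with $g(0)=0$, and let $a>v^M\sup|g'|$. Let $\beta$ be
constant and $\eta_0=\bar\eta=g^{-1}(q/\bar v)$. For $\kappa>0$, consider on
$(0,T)\times(0,\infty)$ the system
\begin{equation}\label{eq:JX}
\begin{aligned}
 &\eta_t+\xi_x=0,\qquad\xi_t+a^2\eta_x=-\kappa^{-1}\big(\xi-v(t)g(\eta)\big),\\
 &\xi(t,0)=q,\qquad(\eta,\xi)(0,x)=(\bar\eta,q).
\end{aligned}
\end{equation}
In the variables $y^\pm=\frac12(\eta\pm\xi/a)$, this is a diagonal semilinear system with the
boundary condition $y^+=y^-+q/a$. By finite speed of propagation, we may cut the domain at
$x=L+aT$ without affecting the solution on $I$. So \eqref{eq:JX} is of the form considered in
\cite{H}, and for fixed $\kappa$ the estimate there applies on any time horizon
\cite[Remark~10]{H}. The relaxed solution is the constant $(\bar\eta,q)$. Let $G_\kappa(h)$ be
defined like $G(h)$, with \eqref{eq:JX} in place of \eqref{eq:PDE}.

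\begin{proposition}\label{prop:JX}
Under these assumptions, $G_\kappa(h)\to G(h)$ as $\kappa\to0$, for every $h=T/N$. In
particular, let $M=2$ and let $b$ be irrational with irrationality exponent $\mu$. Then no
estimate $G_\kappa(h)\leq Ch^\sigma$ with $\sigma>\mu/(2\mu-1)$ holds uniformly in $\kappa$ and
$h$. Moreover, the constant $\bar C$ in \cite[Theorem~7]{H} tends to infinity as $\kappa\to0$.
\end{proposition}
\begin{proof}
We use two facts from \cite{N}, which hold for constant $v=v^j$ because $a>v^j\sup|g'|$. First,
for two solutions, $D^\pm=|y^\pm-\tilde y^\pm|$ satisfy
\begin{equation}\label{eq:contraction}
 (D^++D^-)_t+a(D^+-D^-)_x\leq0.
\end{equation}
Second, for the Cauchy problem with data of bounded variation and $\xi=v^jg(\eta)$ initially,
$\eta$ converges in $C([0,T];L^1_{\mathrm{loc}})$ to the entropy solution as $\kappa\to0$.

The condition on $\xi$ can be dropped at positive times. Indeed, \eqref{eq:contraction} and
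translation invariance bound the total variation uniformly. Hence $\eta$ is Lipschitz in time
with values in $L^1_{\mathrm{loc}}$, uniformly in $\kappa$. The defect $\chi=\xi-v^jg(\eta)$
solves $\chi_t+\chi/\kappa=v^jg'(\eta)\xi_x-a^2\eta_x$ for smooth data. By approximation, it is
therefore $O(e^{-t/\kappa}+\kappa)$ in $L^1_{\mathrm{loc}}$. Restarting at time $\sqrt\kappa$
and using \eqref{eq:contraction}, we see that $(\eta,\xi)$ converges at each positive time to
the entropy solution and its flux.

Now fix $v\in\Vcal_h$, and let $(\eta^\kappa,\xi^\kappa)$ solve \eqref{eq:JX}. We claim that at
each grid time $t_k=kh$, it converges in $L^1_{\mathrm{loc}}([0,\infty))$ to a pair
$(\eta_v(t_k,\cdot),\xi_k)$ of bounded variation. This is clear for $k=0$. Assume it for $k$,
and let $v=v^j$ on $(t_k,t_{k+1})$. Extend the limit pair to $x<0$ by $(g^{-1}(q/v^j),q)$, and
let $(\tilde\eta^\kappa,\tilde\xi^\kappa)$ solve the Cauchy problem with these data at time
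$t_k$. All waves of the limiting entropy solution move to the right. So this solution remains
constant with flux $q$ for $x<0$, and it equals $\eta_v$ for $x>0$. By Fubini's theorem, there
are points $x_\kappa<0$ with $x_\kappa\to0$ and
\[
 \int_{t_k}^{t_{k+1}}|\tilde\xi^\kappa(t,x_\kappa)-q|\,dt\to0.
\]
We apply \eqref{eq:contraction} on $x>0$ to $(\eta^\kappa,\xi^\kappa)$ and the translate
$(\tilde\eta^\kappa,\tilde\xi^\kappa)(t,x+x_\kappa)$. At $x=0$, we have
$a|D^+-D^-|\leq|\tilde\xi^\kappa(t,x_\kappa)-q|$. Thus, for every $\Lambda>0$,
\[
 \int_0^\Lambda(D^++D^-)(t_{k+1},x)\,dx\leq\int_0^{\Lambda+ah}(D^++D^-)(t_k,x)\,dx+o(1)=o(1).
\]
This proves the claim for $k+1$. Since $\Vcal_h$ is finite, $G_\kappa(h)\to G(h)$.

The second assertion follows from Theorem~\ref{thm:const}(a). Finally, \cite[Theorem~7]{H},
applied to sum-up rounding, gives $G_\kappa(h)\leq C\bar Ch$ with $C$ independent of $\kappa$
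and $h$. So $\liminf_{\kappa\to0}\bar C\geq cG(h)/h$ for every $h$, and the right hand side is
unbounded.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
With a prescribed inflow, the linear convergence of relaxation and rounding on equidistant
grids does not carry over from semilinear systems to flux switching in conservation laws. For
the model considered here, the best possible accuracy is determined by Diophantine
approximation. For two modes, sum-up rounding attains it for constant controls, up to $O(h)$,
and for ramps. With more modes, a small integrated control error can rule out the optimal
order.

\end{document}
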